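# A Short Proof of the Feature Basis Theorem for Incremental Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz's feature basis theorem expresses the Kolmogorov complexity of a string through the lengths of its successively extracted shortest features. The existing proofs rest on the symmetry of algorithmic information. We give a proof that needs only an exhaustive search and two telescoping sums. For $k$ steps leading from $x$ to a residual $p_k$, the error is $O(k+\log l(p_k))$, which improves on the $O(k\log l(x))$ of the corrected journal version. If the residual is empty, we obtain the original equation with a constant error per step. The original wording, with an error independent of $k$ and a residual that is always empty, is shown to be false on every universal prefix machine.

**Keywords:** Incremental compression · Kolmogorov complexity · Shortest features · Descriptive maps

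## 1 Introduction

Inductive inference calls for short descriptions of data, and universal search [1] finds them at a cost exponential in their length. It is therefore natural to assemble a description from small pieces. In the scheme of Franz [2], one writes a string as $x=f(p)$, where the *feature* $f$ is a shortest program achieving $l(f)+l(p)<l(x)$, and then treats $p$ in the same way. The main result of that paper, the feature basis theorem [2, Theorem 4], asserts that the process arrives at the empty string and that the extracted features $f_1^*,\dots,f_k^*$ satisfy

$$K(x)=\sum_{i=1}^k l(f_i^*)+O(1). \tag{1.1}$$

This statement needs care. Its proof adds $k$ equations, each with an error $O(1)$, so it could at best give $O(k)$. Moreover, the process may stop at a nonempty string $p_k$. Franz, Antonenko and Soletskyi [3] note that [2] contains mistakes and give a corrected theory. They prove a one-step equation with logarithmic error and iterate it [3, Theorems 3.4 and 3.6], which gives

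$$K(x)=\sum_{i=1}^k l(f_i^*)+K(p_k)+O(k\log l(x)). \tag{1.2}$$

These are the only earlier proofs we know. Both show that a shortest feature is incompressible, that it is independent of $p$, and that the two together hold no information beyond $x$. Both rely on the symmetry of information.

The present proof uses none of these facts. It borrows two elementary devices from [3]: the universal machine as a feature [3, Lemma 2.2], and the inversion of features by exhaustive search. That paper already obtains constant bounds on features and descriptive maps for well-compressible strings. Our contribution is to cut the process at the first string for which the universal feature is no longer guaranteed. That string is almost incompressible, so its length pays for all later features at once, and no later step has to be analysed.

The result, Theorem 1, implies both (1.2) and Eq. (1.1) with a constant error per step. We do not prove the literal wording of [2], because it is false (Sect. 7). The proof of Theorem 1 uses only Sects. 2 and 4 and Lemma 1.

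## 2 Preliminaries

Strings are binary, $l(x)$ is the length of $x$, and $\epsilon$ is the empty string. We write $\log n$ for $\log_2\max\{n,2\}$. A *prefix machine* is a partial computable function $M(z,y)$ such that, for each input $y$, the programs $z$ on which it halts form a prefix-free set. We fix a *universal* one, $U$: for every $M$ there is a string $w$ with $U(wz,y)=M(z,y)$ for all $z,y$. Put

$$f(y)\equiv U(f,y),\qquad K(x|y)\equiv\min\{l(f):f(y)=x\},\qquad K(x)\equiv K(x|\epsilon).$$

Constants in $O(\cdot)$ depend on $U$ only. We also fix an interpreter $u$ and an identity program $e$, so that $u(q)=q(\epsilon)$ and $e(y)=y$.

Programs can be concatenated without separators. Indeed, given $y$, at most one prefix of a string halts on $y$, and it is found by running all prefixes in parallel. Appending $f$ to a shortest program for $y$ therefore gives

$$K(f(y))\le K(y)+l(f)+O(1). \tag{2.1}$$

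Writing $y$ after a self-delimiting code for its length gives

$$K(y)\le l(y)+2\log l(y)+O(1). \tag{2.2}$$

The main theorem needs nothing else. The supplementary results also use Kraft's inequality and the coding theorem [4]: if $\mu\ge0$ is lower semicomputable and $\sum_x\mu(x)<\infty$, then $\mu(x)\le c_\mu2^{-K(x)}$ for some constant $c_\mu$.

## 3 An Example

Take any universal prefix machine $V$ and define another one by $U(0,y)=y00$ and $U(11z,y)=V(z,y)$, with no other halting programs. The program $0$ costs one bit and produces two. It is therefore the unique shortest feature of every string ending in $00$.

The string $x=0^{2k}$ is reduced to $\epsilon$ in $k$ steps. Its features have total length $k$, whereas $K(x)=O(\log k)$. The string $10^{2k}$ is reduced to the string $1$, which has no feature. Thus a correct theorem must allow both a loss at each step and a nonempty residual.

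## 4 Definitions

The first definition is that of [2], where the joint search for a map and its inverse is credited to [5].

**Definition 1 (Features and descriptive maps).** *A program $f'$ is a **descriptive map** of $x$ given $f$ if the **parameter** $p=f'(x)$ satisfies*

$$f(p)=x\quad\text{and}\quad l(f)+l(p)<l(x). \tag{4.1}$$

*If such a map exists, $f$ is a **feature** of $x$. We write $f^*$ for any shortest feature of $x$, and $f'^*$ for any shortest descriptive map of $x$ given $f^*$.*

Since constant maps are computable, $f$ is a feature of $x$ as soon as some string $p$ satisfies (4.1).

**Definition 2 (Runs).** *A **run** of $k\ge1$ steps from $x$ consists of strings $p_0=x$ and $p_i=f_i'^*(p_{i-1})$ for $1\le i\le k$, where $f_i^*$ is a shortest feature of $p_{i-1}$ and $f_i'^*$ is a corresponding shortest descriptive map. The run is **complete** if its **residual** $p_k$ is empty. We put $L\equiv\sum_{i=1}^k l(f_i^*)$.*

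Adding the inequalities (4.1) over the steps after $p_j$ gives

$$\sum_{i=j+1}^k l(f_i^*)+l(p_k)\le l(p_j)-(k-j). \tag{4.2}$$

In particular, after at most $l(x)$ steps the process reaches a string that has no feature.

## 5 Properties of One Step

A single step has to be understood only when the string is compressible by more than $l(u)$ bits. Proofs are collected in the appendix.

**Lemma 1 (Cost of one step).** *Let $f^*$ be a shortest feature of $x$, and let $p=f'^*(x)$.*

1. $l(f'^*)\le 2l(f^*)+O(1)$.
2. *If $K(x)+l(u)<l(x)$, then $l(f^*)+K(p)\le K(x)+O(1)$.*

## 6 Feature Bases

Lemma 1 accounts for the steps of a run until its hypothesis first fails. Inequality (4.2) accounts for the rest.

**Theorem 1 (Feature bases).** *Every run of $k$ steps from $x$ satisfies*

$$K(x)-O(1)\;\le\;\sum_{i=1}^k l(f_i^*)+K(p_k)\;\le\;K(x)+O(k)+2\log l(p_k). \tag{6.1}$$

*In particular, every complete run satisfies*

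$$K(x)=\sum_{i=1}^k l(f_i^*)+O(k). \tag{6.2}$$

No degree of compressibility is assumed, ties may be broken arbitrarily, and the run may be stopped at any step. Since $l(p_k)<l(x)$, Eq. (1.2) follows.

The companion result on orthogonality [2, Theorem 5] holds with its original precision, because the features of a complete run are all short. Here $I(x:y)\equiv K(y)-K(y|x)$, and $\delta_{ij}$ is the Kronecker symbol.

**Theorem 2 (Orthogonality).** *In a complete run, $l(f_i^*)=O(1)$ for all $i$. Consequently, $I(f_i^*:f_j^*)=K(f_j^*)\delta_{ij}+O(1)$.*

## 7 Necessity of the Error Terms

The linear loss seen in Sect. 3 occurs in every long run, on every universal machine.

**Theorem 3 (Loss per step).** *There is a $\gamma>0$, depending only on $U$, such that every run satisfies $L+K(p_k)\ge K(x)+\gamma k-O(1)$.*

**Corollary 1.** *The following hold for every universal prefix machine.*

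1. *For each $d$, only finitely many strings $x$ have a complete run with $L\le K(x)+d$.*
2. *Infinitely many strings have a feature but no complete run.*

Hence the error in (6.2) has the best possible order. Completeness has to be a hypothesis there, as it is in the notion of an incrementally compressible string [2, Definition 2].

One might still try to rescue (1.1) by counting a shortest program for the residual as a last feature and letting the constant depend on $k$. This also fails in general, and with it the one-step equation of [2, Corollary 2].

**Theorem 4 (Loss at the residual).** *For some universal prefix machine, $l(f_1^*)+K(p_1)-K(x)$ is unbounded above over the one-step runs whose residual has no feature.*

Thus the last term of (6.1) cannot be replaced by a function of $k$.

## 8 Efficiency of the Search

The efficiency estimate of [2] rests on a bound for descriptive maps [2, Theorem 6]. This bound can also be proved as stated, without the symmetry of information. As in [3, Theorem 3.4], we specify a parameter by its position in a list, but we bound the size of the list by direct counting.

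**Theorem 5 (Length of descriptive maps).** *For every shortest feature $f^*$ of a string $x$,*

$$l(f'^*)\le 2K(l(f^*))+O(1)\le 2\log K(x)+4\log\log K(x)+O(1).$$

Since $l(f_i^*)<l(x)$ throughout a run, the first inequality gives

$$\sum_{i=1}^k2^{l(f_i^*)+l(f_i'^*)}=O\Big(l(x)^2(\log l(x))^4\sum_{i=1}^k2^{l(f_i^*)}\Big).$$

This is the estimate in [2, Eq. (7.2)]. It measures the number of candidate pairs of programs, not their running times.

## 9 Discussion

The feature basis theorem does not depend on how a feature and its parameter share information. While the string is compressible by more than a fixed amount, each step changes its complexity by a bounded amount. Once this fails, the definition of a feature leaves no room for waste.

The argument also shows the limits of the decomposition. In a complete run, both $K(x)$ and $L$ are themselves $O(k)$ by Theorem 2, so a string of large complexity cannot split completely into a few shortest features. The dependence on $k$ in (6.1) is optimal up to a constant factor. We have not determined whether the term $2\log l(p_k)$ can be replaced by one of smaller order.

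## A Proofs

*Proof (Lemma 1).*

1. Consider the program that, on input $y$, runs $f^*$ in parallel on all $r$ with $l(f^*)+l(r)<l(y)$ and returns the first $r$ found with $f^*(r)=y$. It is a descriptive map of $x$ given $f^*$. It consists of fixed instructions and the self-delimiting code $1^{l(f^*)}0f^*$, so its length is $2l(f^*)+O(1)$.
2. Let $q$ be a shortest program for $x$. Then $u(q)=x$ and $l(u)+l(q)<l(x)$, so $u$ is a feature of $x$. Hence $l(f^*)\le l(u)=O(1)$, and $l(f'^*)=O(1)$ by part 1. Now (2.1) gives $K(p)\le K(x)+O(1)$. □

*Proof (Theorem 1).* For the left inequality, let $q$ be a shortest program for $p_k$. The concatenation $qf_k^*\cdots f_1^*e$ is a self-delimiting description of $x$: run $q$, apply each following program to the previous output, and stop on reading $e$. No $f_i^*$ equals $e$, since a feature lengthens its parameter. Thus $K(x)\le K(p_k)+L+O(1)$.

For the right inequality, let $j\ge0$ be the least index such that $j=k$ or $l(p_j)\le K(p_j)+l(u)$. Lemma 1(2) gives $l(f_i^*)+K(p_i)\le K(p_{i-1})+O(1)$ for $1\le i\le j$. Summing,

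$$\sum_{i=1}^{j}l(f_i^*)+K(p_j)\le K(x)+O(k).$$

If $j=k$, we are done. Otherwise (4.2) and the choice of $j$ give

$$\sum_{i=j+1}^{k}l(f_i^*)+l(p_k)\le l(p_j)\le K(p_j)+l(u).$$

Adding the two displays yields $L+l(p_k)\le K(x)+O(k)$. Applying (2.2) to $p_k$ proves (6.1), and setting $p_k=\epsilon$ gives (6.2). □

This completes the proof of the main theorem. The remaining proofs concern the supplementary results.

*Proof (Theorem 2).* For $i<k$, the steps after $p_i$ form a complete run. The left inequality of (6.1) and (4.2) therefore give $K(p_i)\le l(p_i)+c$ for a constant $c$. Let $S_n$ be the set of strings of length $n$ and complexity at most $n+c$. These sets are uniformly enumerable. By Kraft's inequality, $\sum_n|S_n|2^{-n}\le2^c$, so $|S_n|2^{-n}\to0$.

Let $g_d$ be a program of length $O(\log d)$ that reads its input $r$ as a binary index and outputs the element with that index in the enumeration of $S_{l(r)+d}$. Fix $d$ with $l(g_d)<d$, and then $n_0>d$ with $|S_n|\le2^{n-d}$ for all $n\ge n_0$. For such $n$, indices of exactly $n-d$ bits make $g_d$ a feature of every member of $S_n$.

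Hence $l(f_{i+1}^*)<d$ if $l(p_i)\ge n_0$, and $l(f_{i+1}^*)<l(p_i)<n_0$ otherwise. All features thus lie in a fixed finite set, on which $K$ and $I$ are bounded. □

*Proof (Theorem 3).* The program $e$ halts on every input and is not the only halting program, so it is nonempty. Put $\theta=1-2^{-l(e)}\in(0,1)$. For each $y$, Kraft's inequality bounds by $\theta$ the sum of $2^{-l(g)}$ over the programs $g\ne e$ that halt on $y$. Define

$$\mu(x)=\sum_{k\ge1}\theta^{-k/2}\sum 2^{-l(q)-l(g_1)-\dots-l(g_k)},$$

where the inner sum is over all $q$ and all $g_1,\dots,g_k\ne e$ with $g_1(\cdots g_k(q(\epsilon))\cdots)=x$. This function is lower semicomputable. Summing successively over $g_1,\dots,g_k,q$ shows that $\sum_x\mu(x)\le\sum_k\theta^{k/2}<\infty$.

A run from $x$ contributes the term $\theta^{-k/2}2^{-K(p_k)-L}$ to $\mu(x)$. The coding theorem gives the claim with $\gamma=\frac12\log_2(1/\theta)$. □

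*Proof (Corollary 1).* By Theorems 1 and 2, a complete run satisfies $K(x)\le L+O(1)=O(k)$.

1. If $L\le K(x)+d$, then Theorem 3 bounds $k$ in terms of $d$. This bounds $K(x)$ and leaves finitely many $x$.
2. Take $x=0^{\lceil\sqrt n\rceil}y$ with $l(y)=n$ and $K(y)\ge n$. Then $K(x)=K(y)+O(1)=n+O(\log n)$. For large $n$ we have $K(x)<l(x)$, so a shortest program for $x$ is a feature with parameter $\epsilon$. By (4.2), a complete run would have $k\le l(x)-L\le l(x)-K(x)+O(1)=O(\sqrt n)$. This contradicts $K(x)=O(k)$ for large $n$. □

*Proof (Theorem 4).* We use a theorem of J. Miller, proved in [6, Theorem 8]: if a set $Q$ contains a string of every length and has an enumerable complement, then $l(s)+K(l(s))-K(s)$ is unbounded above for $s\in Q$.

*The machine.* Let $V$ be universal and put $U(1^6z,p)=V(z,p)$. Read $a$-bit strings $s,t$ also as integers in $[0,2^a)$, and set $n_s=2^{a+2}+s$. For $p$ of length $2^a+t$, put

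$$U(0sw,p)=00\,t\,w\,p\qquad\text{whenever the right side has length }n_s.$$

No other programs halt. For fixed $p$, the string $s$ determines $l(w)$, so $U$ is a universal prefix machine.

Every $x$ of length $n_s$ beginning with $00$ comes from exactly one pair $(f,p)$ in which $f$ begins with $0$. Indeed, $l(x)$ determines $a$ and $s$, the $a$ bits after $00$ determine $l(p)$, and $2+a+l(p)\le n_s$. As $l(f)+l(p)=n_s-1$, this $f$ is a feature of $x$.

*The length.* Call a string *bad* if it has a feature beginning with $1$, and let $\beta_n$ be the fraction of bad strings of length $n$. By (4.1) and Kraft's inequality,

$$\sum_{n\le N}\beta_n\le\sum_{l(p)<N}\ \sum_{z:\,V(z,p)\text{ halts}}2^{-l(p)-l(z)-7}\le\frac N{128}. \tag{A.1}$$

Taking $N=5\cdot2^a$ shows that $Q=\{s:\beta_{n_s}\le1/16\}$ contains a string of each length $a$. Its complement is enumerable, since the bad strings are.

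*The string.* Fix $s\in Q$ of length $a$. Choose $x$ uniformly among the strings of length $n_s$ beginning with $00$, and let $(f,p)$ be its pair. Each $p$ with $2^a\le l(p)<2^{a+1}$ occurs with probability $2^{-a-l(p)}$. The string $x$ is bad with probability at most $1/4$. The string $p$ begins with $00$ with probability at most $1/4$, and by (A.1) it is bad with probability at most $1/64$. Moreover,

$$\mathbb E\big[2^{a+l(p)-K(p)}\big]=\sum_{2^a\le l(p)<2^{a+1}}2^{-K(p)}=O\big(2^{-K(a)}\big),$$

by the coding theorem applied to the sum as a function of $a$. By Markov's inequality, $K(p)\ge l(p)+a+K(a)-O(1)$ except with probability at most $1/4$.

Some $x$ avoids all four exceptional events. Its only feature is $f$, the only parameter is $p$, and $p$ has no feature. Since $K(x)\le K(s)+n_s+O(1)$, we obtain

$$l(f)+K(p)-K(x)\ge a+K(a)-K(s)-O(1).$$

By Miller's theorem, the right side is unbounded above for $s\in Q$. □

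*Proof (Theorem 5).* Put $n=l(x)$, $m=l(f^*)$ and $t=K(m)+d$, with a constant $d$ chosen below. A *pair for $y$* is a pair $(f,p)$ with $l(f)=m$, $f(p)=y$ and $m+l(p)<l(y)$. Call $y$ *crowded* if it has at least $2^t$ pairs. The strings of length $n$ have fewer than $2^n$ pairs in total, so fewer than $2^{n-t}$ of them are crowded.

Let $g$ be the program that, on input $r$, enumerates the crowded strings of length $l(r)+t$ and outputs the one with index $r$. It needs only shortest programs for $m$ and $d$, which also determine $t$. So $l(g)\le K(m)+O(\log d)$, and we fix $d$, independently of $x$, so that $l(g)<t$.

If $x$ is crowded, then $n>t$, and an index of exactly $n-t$ bits makes $g$ a feature of $x$. Hence $m\le l(g)<K(m)+d$. This forces $m=O(1)$, and Lemma 1(1) gives $l(f'^*)=O(1)$.

If $x$ is not crowded, choose a pair $(f^*,p)$ for $x$. Given $x$, we can compute $p$ from a shortest program for $m$ followed by the $t$-bit index of this pair in the enumeration of the pairs for $x$. This is a descriptive map of length $2K(m)+O(1)$, which proves the first inequality.

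Finally, $m\le K(x)$. Indeed, either $K(x)<l(x)$ and a shortest program for $x$ is a feature, or $m<l(x)\le K(x)$. Applying (2.2) to the binary expansion of $m$ gives $K(m)\le\log m+2\log\log m+O(1)$, and the second inequality follows. □
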